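# An exact rank law for implicit variance regularization with running statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-contrastive self-supervised learning (SSL) with a closed-form predictor avoids collapse because the predictor, a function of the embeddings' correlation matrix, implicitly regularizes their variance. In practice this matrix is a running average over training steps, whereas theory treats it as current. We show that the difference changes what is learned, because an encoder can satisfy the regularizer by varying over time instead of over inputs.

For linear and unconstrained encoders trained with the Euclidean IsoLoss, we determine exactly which features can be robustly lost. With averaging rate $\beta$, a feature of predictability $a$ generates "echoes" of predictability $a-\beta,a-2\beta,\dots$, and these compete with real features for the output dimensions. For the predictor equal to the running correlation, every full-rank initialization ends at rest or in a rigid rotation. A completely collapsed encoder then produces a full-rank predictor whose eigenvalues are rescaled zeros of a Laguerre polynomial. For cosine similarity, slow averaging makes collapse a trap under the standard loss, but never under IsoLoss. This is the pattern observed when the target network is removed.

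## 1 Introduction

BYOL and SimSiam learn from positive pairs alone, using a predictor network and a stop-gradient [1, 2]. Tian et al. [3] and Wang et al. [4] showed that the predictor can be set directly to a power of the correlation matrix of the embeddings. Halvagal, Laborieux and Zenke [5] explained the success of such predictors as implicit variance regularization. They also introduced IsoLoss, which removes the eigenvalue-dependent learning rates of the standard loss. In their experiments, removing the exponential moving average (EMA) target network made the standard cosine loss crash, while IsoLoss continued to work.

In these algorithms the predictor is computed from a running average of the correlation matrix, with decay $0.998$ per step in [5]. UniGrad [6] and PEIRA [7] also use running statistics. The analyses we know of evaluate the predictor at the current statistics [4, 5, 7], hold it fixed near collapse [8], or reduce a trained predictor to aligned eigenmodes [3, 9]. They leave open whether implicit variance regularization survives the lag.

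There are reasons for doubt. MoCo introduced its momentum encoder to keep stored embeddings consistent [10]. The closest mathematical work concerns a Hebbian/anti-Hebbian network. Its optimal solution loses linear stability when the lateral weights learn too slowly [11], and it converges globally when its two timescales are equal [12]. Those results do not describe what is learned once the statistics are too slow.

Here we analyze the lagged dynamics without assuming aligned eigenspaces. For the Euclidean IsoLoss the analysis is global and needs no separation of timescales. Our contributions are:

- We prove an exact law for the features that can be robustly lost, valid for all output dimensions and predictor exponents and for all but finitely many averaging rates (Theorem 1).
- We show that the lost dimensions are replaced by motion, so that the rank of the predictor does not reveal the loss (Theorem 2).
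- We prove that the lag separates the standard cosine loss from the cosine IsoLoss (Theorem 3).
- We show that an EMA target slower than the running statistics restores the optimal representation (Proposition 1).

## 2 Analysis of the learning dynamics with running statistics

We first show that the lagged dynamics contain a hidden power iteration, and derive the rank law from it. We then describe the long-time behavior. Finally, we turn to the cosine loss and the target network. All proofs are in Appendix A.

### 2.1 Background and problem setup

**Encoder.** We consider $z=Wx$ with $W\in\mathbb R^{M\times N}$ and $2\le M\le N$. The two views are exchangeable and whitened. In a suitable basis,

$$\mathbb E[x^{(1)}x^{(1)\top}]=I,\qquad \mathbb E[x^{(2)}x^{(1)\top}]=A=\operatorname{diag}(a_1,\dots,a_N).$$

We assume $a_1>\dots>a_N>0$. Column $w_j$ of $W$ embeds *feature* $j$, and $a_j$ is its predictability across views.

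This setting includes *unconstrained* encoders on a finite set of views $v$ with probabilities $\pi_v$, by taking $x=e_v/\sqrt{\pi_v}$. Each embedding $z_v$ then follows its own representational gradient, as in [5]. The matrix $A$ represents the Markov operator $(A\phi)(v)=\mathbb E[\phi(v^{(2)})\mid v^{(1)}=v]$ on $L^2(\pi)$. Feature 1 is the constant function, so keeping only feature 1 is complete collapse.

**Predictor and loss.** The predictor is $P=C^\alpha$, where $\alpha>0$ and $C$ is the running correlation matrix. With SG denoting the stop-gradient, the Euclidean IsoLoss [5] is $\frac12\|z^{(1)}-\mathrm{SG}(z^{(2)}+z^{(1)}-Pz^{(1)})\|^2$. Without an EMA target, its continuous-time dynamics are

$$\dot W=WA-C^\alpha W,\qquad \dot C=\beta\,(WW^\top-C),\qquad C(0)\succ0. \tag{1}$$

For learning rate $\eta$ and per-step decay $\tau$ we have $\beta=(1-\tau)/\eta$. If $C$ is replaced by $WW^\top$, the first equation is a gradient flow whose minimizers embed features $1,\dots,M$.

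### 2.2 Echoes of strong features displace weak features

For $1\le j\le N$ and $0\le k<M$, call $\iota=(j,k)$ a *rung* of *level* $k$ and *height*

$$\ell_\iota=a_j-k\beta .$$

Rungs of level zero are the features. We call the others *echoes*. When studying (1), we assume that the heights are distinct and nonzero. This excludes finitely many values of $\beta$.

**Lemma 1** (Hidden power iteration). *Every solution of (1) is global and bounded. Let $\mathcal K(t)$ be the matrix with columns $C^kw_j$, indexed by the rungs. There is a bounded matrix $T(t)$ with bounded inverse such that the columns $y_\iota$ of $\mathcal KT$ satisfy*

$$y_{(j,0)}=w_j,\qquad \dot y_\iota=(\ell_\iota-P)\,y_\iota . \tag{2}$$

An echo thus obeys the same equation as a real feature of predictability $a_j-k\beta$. Since there are only $M$ output dimensions, we count the features among the $M$ highest rungs. Their number is

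$$r=\max\Big\{\,i:\ \sum_{j<i}\Big\lceil \frac{a_j-a_i}{\beta}\Big\rceil<M\Big\}. \tag{3}$$

We call feature $j$ *retained* if $\inf_t\|w_j(t)\|>0$, and *lost* if $w_j(t)\to0$ exponentially. It is *robustly lost* if, for some $\delta>0$, it is lost from every state within distance $\delta$ of any point of the trajectory.

**Theorem 1** (Rank law). *The following hold for (1) and every $\alpha>0$.*

*(a) On every trajectory, each feature is either retained or lost. The retained columns stay uniformly linearly independent.*

*(b) Feature $i$ is robustly lost on some trajectory if and only if $i>r$.*

*(c) For almost every $(W_0,C_0)$ and all sufficiently small $\zeta>0$, the trajectory from $(\zeta W_0,C_0)$ retains features $1,\dots,r$ and robustly loses all others.*

*(d) If $\beta>a_1-a_M$, features $1,\dots,M$ are retained whenever their initial columns are independent. In contrast, for almost every $W_0$ and all sufficiently small $\beta$, the trajectory from $(W_0,W_0W_0^\top)$ retains only feature 1.*

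Robust dimensional collapse is therefore possible exactly when $\beta<a_1-a_M$. Robust collapse to the first feature is possible exactly when $\beta<(a_1-a_2)/(M-1)$. Neither requires weight decay or noise.

Between these thresholds, a wider output helps only slowly. If the $a_j$ have equal spacing $\delta$, then $r\sim\sqrt{2M\beta/\delta}$ as $M\to\infty$ with $\beta/\delta$ fixed.

### 2.3 The predictor's spectrum hides the collapse

**Theorem 2** (Long-time behavior). *Let $W(0)$ have rank $M$. Then $C(t)$ stays uniformly positive definite, however few features are retained. For $\alpha=1$, moreover:*

*(a) Every limit point $(W,C)$ of the trajectory lies on a solution $(e^{t\Omega}W,\ e^{t\Omega}Ce^{-t\Omega})$ with $\Omega^\top=-\Omega$. If fewer than $M$ features are retained, then $\Omega\ne0$.*

*(b) If only feature 1 is retained, the eigenvalues of $C(t)$ converge to $\beta/2$ times the zeros of the Laguerre polynomial $L_M^{(\gamma)}$, where $\gamma=2a_1/\beta-2M+1$.*

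As $\beta\to0$, all eigenvalues in (b) tend to $a_1$. If instead $M\to\infty$ with $M\beta/a_1\to\theta\in(0,1)$, the known asymptotics of Laguerre zeros [16] give a Marchenko–Pastur law with ratio $\theta/(2-\theta)$. This is the spectrum of a sample covariance of white noise. A network that maps every input to one moving point can therefore display a perfectly healthy spectrum.

### 2.4 Collapse traps the standard cosine loss but not IsoLoss

We now take an unconstrained encoder and normalize and regularize the predictor, in the spirit of [4]:

$$P=(\hat C+\varepsilon I)^\alpha,\qquad \hat C=\frac{C}{\operatorname{tr}C},\qquad \dot C=\beta\Big(\sum_v\pi_vz_vz_v^\top-C\Big),\qquad\varepsilon>0 .$$

Write $u_v=z_v/\|z_v\|$. The standard cosine loss and the cosine IsoLoss of [5] give, respectively,

$$\dot z_v=Ph_v\quad\text{and}\quad \dot z_v=h_v,\qquad h_v=\frac{(Au)_v}{\|Pz_v\|}-\frac{(Pz_v)^\top(Au)_v}{\|Pz_v\|^3}\,Pz_v . \tag{4}$$

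Let $\sigma=\max_{v,v'}\|z_v-z_{v'}\|$. A state is *collapsed* if all $z_v$ equal one vector $z\neq0$. We call a collapsed state *trapping* if there is a constant $L$ such that $\sigma(t)\le L\sigma(0)$ for all $t\ge0$ and all sufficiently close initial states.

**Theorem 3** (Cosine dichotomy). *Suppose $\rho:=(\varepsilon/(1+\varepsilon))^\alpha<a_2$.*

*(a) Without lag, that is, with $C=\sum_v\pi_vz_vz_v^\top$, neither loss has a trapping state.*

*(b) Under the standard cosine loss, almost every collapsed state $(z,C)$ is trapping for all sufficiently small $\beta$. From nearby states with equal norms $\|z_v\|$, the spread $\sigma(t)$ decays exponentially.*

*(c) Under the cosine IsoLoss, no collapsed state is trapping, for any $\beta>0$.*

The two losses differ in how they treat the norm. The standard loss conserves it, so a collapsed encoder keeps its ability to outrun the statistics. Under the cosine IsoLoss, every rotation of a collapsed encoder increases its norm, which lowers the effective learning rate. The statistics then catch up and the collapse becomes unstable.

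### 2.5 A slow target network restores the optimal representation

With an EMA target $Y$ of rate $\nu>0$ and $\alpha=1$, the dynamics (1) become

$$\dot W=YA-CW,\qquad \dot Y=\nu(W-Y),\qquad \dot C=\beta(WW^\top-C). \tag{5}$$

If $W$ equilibrates instantly, (5) reduces to the network of [11] after a change of variables. The threshold below matches the local stability condition found there. Global convergence for that network was proved at $\nu=\beta$, and conjectured for $\nu<\beta$, in [12].

**Proposition 1** (Slow target). *Let $\nu<\beta$. From almost every initial state, (5) converges to the set of equilibria that embed features $1,\dots,M$. Conversely, if $1/\beta>1/\nu+1/a_1$, $M=N=2$, and $a_2$ is small enough, these equilibria are linearly unstable.*

So arbitrarily slow statistics are harmless when the target is slower still. Table 1 collects our results.

| Loss | Target | Condition | Outcome |
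|---|---|---|---|
| Euclidean IsoLoss | copy | $\beta>a_1-a_M$ | top $M$ features, almost surely |
| Euclidean IsoLoss | copy | $\beta<a_1-a_M$ | worst robust rank is $r<M$ |
| Euclidean IsoLoss, $\alpha=1$ | EMA | $\nu<\beta$ | top $M$ features, almost surely |
| Standard cosine | copy | small $\beta$ | collapse is trapping |
| Cosine IsoLoss | copy | any $\beta$ | collapse is unstable |

*Table 1: Effect of running statistics on the learned representation.*

## 3 Discussion

A predictor built from a running average regularizes the variance over inputs and recent training time together. Eq. (3) states how much of that variance can be supplied by motion alone. Two practical checks follow. Collapse should be monitored on current embeddings rather than on the running matrix, and the decay of the target should be chosen relative to that of the statistics.

Theorem 3 has the same pattern as Table 2 of [5], where only IsoLoss trains without an EMA target. It is also consistent with the report in [3] that a faster predictor rescues symmetric predictors in that setting. We ran no experiments, and we do not claim that lag is the only cause of those crashes.

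Our analysis has limits. It uses continuous time and population gradients, and it omits weight decay and the changing tangent kernel of deep networks. Theorem 1 gives the worst robust outcome, which is also the generic outcome from small weights with $C_0$ fixed. Other initial states may retain more features. When $r<M$, we have not shown in general that the states which non-robustly lose a feature $i\le r$ form a null set. Finally, Theorem 3 is local to the collapsed states. A rank law for the cosine losses remains open.

## Appendix A. Proofs

Matrix norms are Frobenius norms, and $c$ denotes a constant that may change from line to line. We borrow four classical ideas: Krylov bases, as in the theory of the Toda flow [13]; average Lyapunov functions [14]; Stieltjes' characterization of polynomial zeros [15]; and Lyapunov norms for slowly varying systems [17].

### A.1 Proof of Lemma 1

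**Bounds.** Put $X=\sqrt\beta\,W$, so that $\dot C=XX^\top-\beta C$, and let

$$\mathcal E=\frac{\operatorname{tr}C^{1+\alpha}}{1+\alpha}-\Big(a_1+\frac\beta2\Big)\operatorname{tr}C+\frac12\|X\|^2 .$$

The terms $\operatorname{tr}(X^\top PX)$ cancel in $\dot{\mathcal E}$. Using $A\preceq a_1I$,

$$\dot{\mathcal E}\le-\beta\operatorname{tr}C^{1+\alpha}+\beta\Big(a_1+\frac\beta2\Big)\operatorname{tr}C-\frac\beta2\|X\|^2\le-\beta\mathcal E .$$

So $C$ and $X$ are bounded. Since $C(t)\succeq e^{-\beta t}C(0)$, the solution is global. Integrating the equation for $\operatorname{tr}C$, and using $P\succeq0$, gives

$$\int_s^t\|X\|^2\le c\,(1+\beta(t-s)),\qquad \|X(t)\|\le\min\{c,\ e^{a_1t}\|X(0)\|\}. \tag{6}$$

All these constants are uniform when $\beta$, $C(0)$ and $X(0)$ are bounded.

**Krylov vectors.** Because $P$ commutes with $C$,

$$\frac{d}{dt}C^kw_j=(a_j-k\beta-P)\,C^kw_j+\sum_{p<k}\sum_l C^pw_l\;\big(\beta\,w_l^\top C^{k-1-p}w_j\big).$$

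Hence $\dot{\mathcal K}=\mathcal K(\Lambda+B)-P\mathcal K$ with $\Lambda=\operatorname{diag}(\ell_\iota)$. Here $\|B\|\le c\|X\|^2$, and $B_{\kappa\iota}=0$ unless $\kappa$ has smaller level than $\iota$. It suffices to solve

$$\dot T=T\Lambda-(\Lambda+B)T. \tag{7}$$

**Construction of $T$.** When the level of $\kappa$ is at least that of $\iota$, set $T_{\kappa\iota}=\delta_{\kappa\iota}$. These entries satisfy (7) and give $y_{(j,0)}=w_j$. For the other entries, let $g=\ell_\iota-\ell_\kappa\ne0$ and define

$$T_{\kappa\iota}(t)=\begin{cases}-\int_0^t e^{g(t-s)}(BT)_{\kappa\iota}(s)\,ds,& g<0,\\[2pt] \ \ \int_t^\infty e^{g(t-s)}(BT)_{\kappa\iota}(s)\,ds,& g>0.\end{cases} \tag{8}$$

The right side involves only entries with a smaller level difference. So (8) is a finite recursion, and it solves (7). Splitting time into intervals of length $1/|g|$ and using (6),

$$\int_0^\infty e^{-|g||t-s|}\|X(s)\|^2ds\le c\,(1+\beta/|g|). \tag{9}$$

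By induction $T$ is bounded. Since $T-I$ is nilpotent, so is $T^{-1}$ bounded. The same induction and dominated convergence show that $T(0)$ depends continuously on the initial state. ∎

### A.2 Which rungs survive

Let $J$ be the set of rungs $\iota$ of positive height for which $y_\iota(0)$ is not in the span of the $y_\kappa(0)$ with $\ell_\kappa>\ell_\iota$. Write $\ell(J)=\sum_{\iota\in J}\ell_\iota$.

By a *limit solution* we mean a locally uniform limit of shifts $(W,C,T)(t_n+\cdot)$ with $t_n\to\infty$. By Arzelà–Ascoli, such limits exist along subsequences. They are bounded on $\mathbb R$ and satisfy the same differential equations.

**Lemma 2.** *For $\iota\notin J$, $y_\iota$ decays exponentially. The $y_\iota$ with $\iota\in J$ stay uniformly linearly independent. If $|J|=M$, then $C(t)$ stays uniformly positive definite.*

*Proof.* By (2), $y_\iota(t)=e^{\ell_\iota t}\Phi(t)y_\iota(0)$, where $\dot\Phi=-P\Phi$ and $\Phi(0)=I$. If $\ell_\iota<0$, then $y_\iota$ decays because $P\succeq0$. If $\ell_\iota>0$ and $\iota\notin J$, then

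$$y_\iota(t)=\sum_{\kappa\in J,\ \ell_\kappa>\ell_\iota}c_\kappa\, e^{(\ell_\iota-\ell_\kappa)t}\,y_\kappa(t),$$

which decays because the $y_\kappa$ are bounded.

Now consider a limit solution. The column space $\mathcal V(t)$ of $\mathcal K(t)$ is spanned by the $y_\iota(t)$ with $\iota\in J$, and is transported by the flow $\dot y=-Py$. By Cayley–Hamilton it is invariant under $C(t)$, hence under $P(t)$. It is therefore independent of $t$. Boundedness on $\mathbb R$ gives

$$C(t)=\beta\int_{-\infty}^te^{-\beta(t-s)}W(s)W(s)^\top ds. \tag{10}$$

So $C$ and $P$ vanish on $\mathcal V^\perp$.

On the original trajectory, let $\mathrm{vol}(t)>0$ be the volume spanned by $(y_\iota)_{\iota\in J}$, and let $\Pi$ project onto their span. Then

$$\frac d{dt}\log\mathrm{vol}=\ell(J)-\operatorname{tr}(\Pi P)\ge\ell(J)-\operatorname{tr}P .$$

Suppose $\inf\mathrm{vol}=0$. Choose $t_n\to\infty$ with $\mathrm{vol}(t_n)=\min_{[0,t_n]}\mathrm{vol}\to0$, and pass to a limit solution. It satisfies

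$$\int_{-L}^0(\ell(J)-\operatorname{tr}P)\le0\qquad\text{for all }L>0. \tag{11}$$

On this limit, a proper subset $J'\subsetneq J$ indexes a basis of $\mathcal V$. Its volume $\mathrm{vol}'$, taken to be 1 if $J'$ is empty, is positive and bounded. Its logarithmic derivative is $\ell(J')-\operatorname{tr}P$. The integral in (11) therefore equals

$$(\ell(J)-\ell(J'))L+\log\mathrm{vol}'(0)-\log\mathrm{vol}'(-L).$$

This tends to $+\infty$ with $L$, a contradiction. So the volume is bounded below. As the $y_\iota$ are bounded, they are uniformly independent.

Finally, let $|J|=M$, so that $\mathcal V=\mathbb R^M$ on every limit solution. If $C(0)u=0$ there, (10) gives $W(0)^\top u=0$. Then $u$ is orthogonal to every $C(0)^kw_j(0)$, so $u=0$. Hence all limit points of $C(t)$ are positive definite. ∎

### A.3 Proof of Theorem 1

Part (a) follows from Lemma 2: feature $j$ is retained if $(j,0)\in J$ and lost otherwise.

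Let $J_\star$ be the set of the $M$ highest rungs. Their heights are positive because $N\ge M$. The number of rungs higher than $(i,0)$ is $\sum_{j<i}\min\{M,\lceil(a_j-a_i)/\beta\rceil\}$. So $(i,0)\in J_\star$ exactly when $i\le r$.

**Features $i\le r$ are never robustly lost.** Fix any state and any $\delta>0$. Replace $w_i$ by a vector $e$ on the sphere of radius $\delta/2$ in $\mathbb R^M$, and start the flow there.

Changing $e$ to $-e$ changes the sign of $w_i(t)$ and nothing else. It conjugates $B$ and $T$ by the sign matrix that flips the rungs $(i,k)$. So it leaves $y_{(j,k)}(0)$ unchanged for $j\ne i$. All rungs higher than $(i,0)$ have $j<i$, and there are at most $M-1$ of them. Thus

$$e\mapsto\big(e^\top y_\iota(0)\big)_{\ell_\iota>a_i}$$

is a continuous odd map from the sphere to a space of dimension at most $M-1$. By the Borsuk–Ulam theorem it has a zero. For this $e$ we have $(i,0)\in J$, so feature $i$ is retained.

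If a trajectory loses feature $i$, we apply this at a time when $\|w_i\|<\delta/2$. The perturbation is smaller than $\delta$ and restores the feature.

**A criterion for robust loss.** For the trajectory started at $(W,C)$, let $\mathcal D(W,C)=\det(y_\iota(0))_{\iota\in J_\star}$. This function is continuous, and $J=J_\star$ when $\mathcal D\ne0$.

We claim that $\mathcal D(W(t),C(t))=\det(y_\iota(t))_{\iota\in J_\star}$. Let $T'$ be constructed as in (8), but starting at time $t$. Then $U=T^{-1}T'$ is bounded, has unit diagonal, and satisfies $\dot U=U\Lambda-\Lambda U$. Boundedness forces $U_{\kappa\iota}=0$ when $\ell_\kappa<\ell_\iota$. So restarting changes each $y_\iota$ only by a combination of higher rungs, which proves the claim.

Suppose $\mathcal D\ne0$ initially. By the claim and Lemma 2, the closure of the trajectory is a compact subset of the open set $\{C\succ0,\ \mathcal D\neq0\}$. So features $1,\dots,r$ are retained and all others are robustly lost.

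**Small weights.** By (6) and (8), the entries of $T(0)-I$ with $g<0$ vanish. Those with $g>0$ are bounded by

$$c\int_0^\infty e^{-gs}\min\{1,\ e^{2a_1s}\|X(0)\|^2\}\,ds . \tag{12}$$

This tends to zero with $X(0)$. Writing $w_j$ for the columns of $W_0$, we get

$$\zeta^{-M}\mathcal D(\zeta W_0,C_0)\to\det(C_0^kw_j)_{(j,k)\in J_\star}\qquad(\zeta\to0).$$

The limit is a polynomial in $(W_0,C_0)$. To see that it is nonzero, write $J_\star=\{(j,k):k<m_j\}$. Take $C_0$ diagonal with distinct entries, and let the $w_j$ be indicator vectors of disjoint blocks of sizes $m_j$. The determinant is then a product of Vandermonde determinants. This proves (c) and completes (b).

**Part (d).** If $\beta>a_1-a_M$, then $J_\star=\{(j,0):j\le M\}$ and $\mathcal D=\det(w_1,\dots,w_M)$. This gives the first claim.

For small $\beta$ we have $J_\star=\{(1,k):k<M\}$. In (8), two rungs of the same feature have $g\le-\beta$. Two rungs of different features have $|g|$ bounded below independently of $\beta$. By (9), $T$ is bounded uniformly as $\beta\to0$. Since $X(0)=\sqrt\beta\,W_0\to0$, (12) gives $T(0)\to I$, and so

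$$\mathcal D\to\det(w_1,C_0w_1,\dots,C_0^{M-1}w_1).$$

With $C_0=W_0W_0^\top$, this is a nonzero polynomial in $W_0$. Indeed, take $W_0=C_0^{1/2}O$, where $C_0$ is diagonal with distinct entries and $O$ has orthonormal rows and no zero in its first column. ∎

### A.4 Proof of Theorem 2

The $w_j(0)$ span $\mathbb R^M$ and have positive heights, so $|J|=M$. The first claim follows from Lemma 2.

Now let $\alpha=1$, and write $\approx$ for equality up to exponentially decaying terms. Let $K=(y_\iota)_{\iota\in J}$, and let $V$ consist of the retained columns of $W$. Restrict $\Lambda$ to $J$ and $A$ to the retained features. The matrices $K^{\pm1}$ and $C^{\pm1}$ are bounded, and

$$\dot K=K\Lambda-CK,\qquad WW^\top\approx VV^\top .$$

**Structure of $J$.** The matrix $H=K^{-1}CK$ satisfies

$$\dot H\approx H\Lambda-\Lambda H-\beta H+\beta K^{-1}VV^\top K .$$

For an echo $\kappa=(j,k)\in J$, row $\kappa$ of $K^{-1}V$ is zero. Hence $\dot H_{\kappa\iota}\approx(\ell_\iota-\ell_\kappa-\beta)H_{\kappa\iota}$. Since $H$ is bounded, $H_{\kappa\iota}\approx0$ unless $\iota=(j,k-1)$. Since $H^{-1}$ is bounded, $(j,k-1)$ must belong to $J$, and that entry is eventually bounded away from zero. So $J=\{(j,k):k<m_j\}$ for some integers $m_j$, which are positive exactly for the retained features.

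Let $\mathcal R=K^{-1}C^{-1}V$. The echo rows of $H\mathcal R=K^{-1}V$ vanish. So the rows $(j,k)$ of $\mathcal R$ with $k<m_j-1$ decay exponentially. The remaining rows $(j,m_j-1)$ form a bounded square matrix $R$. Its inverse is bounded for large $t$, because the smallest singular value of $\mathcal R$ is bounded below.

**A Lyapunov function.** Define

$$Q=V^\top C^{-1}V,\qquad S=A+\tfrac\beta2I-\beta Q,\qquad b=\operatorname{diag}\big(a_j+\tfrac\beta2-\beta m_j\big).$$

Using $\frac d{dt}C^{-1}\approx\beta C^{-1}-\beta C^{-1}VV^\top C^{-1}$, we find

$$\dot R\approx RS-bR,\qquad \dot Q\approx AQ+QA+\beta Q-\beta Q^2-2V^\top V. \tag{13}$$

Factor $R=LO$, with $O$ orthogonal and $L$ lower triangular with positive diagonal. Put $E=OSO^\top-b$. The first equation in (13) becomes

$$L^{-1}\dot L+\dot OO^\top\approx OSO^\top-L^{-1}bL .$$

Its diagonal and strictly upper triangular parts give

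$$\frac d{dt}\log L_{jj}\approx E_{jj},\qquad(\dot OO^\top)_{jl}\approx E_{jl}\quad(j<l). \tag{14}$$

The trace of the second equation in (13) gives

$$\beta\frac d{dt}\operatorname{tr}Q\approx\|A+\tfrac\beta2I\|^2-\|S\|^2-2\beta\|V\|^2 .$$

Direct computation also gives

$$\|A+\tfrac\beta2I\|^2-\|b\|^2=2\beta\,\ell(J),\qquad \frac d{dt}\big(\operatorname{tr}C-\beta\log|\det K|\big)\approx\beta\big(\|V\|^2-\ell(J)\big),$$

and $\|E\|^2=\|S\|^2-\|b\|^2-2\sum_jb_jE_{jj}$. Combining these identities,

$$\frac d{dt}\Big[\beta\operatorname{tr}Q+2\operatorname{tr}C-2\beta\log|\det K|+2\sum_jb_j\log L_{jj}\Big]\approx-\|E\|^2 .$$

The bracket is bounded for large $t$, so $\|E\|^2$ is integrable. Since $\dot E$ is bounded, $E\to0$. By (14) and the antisymmetry of $\dot OO^\top$, also $\dot O\to0$. Hence $S=O^\top(b+E)O$ is constant on every limit solution, and so is $Q$.

**Rigid rotation.** On a limit solution, set $\Gamma_k=V^\top C^kV$. By (13), $\Gamma_0$ is constant. The identity

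$$\dot\Gamma_k=A\Gamma_k+\Gamma_kA-k\beta\Gamma_k+\beta\sum_{p<k}\Gamma_p\Gamma_{k-1-p}-2\Gamma_{k+1}$$

shows by induction that every $\Gamma_k$ is constant. So the vectors $C^kw_j$, which span $\mathbb R^M$, have constant inner products. There is thus a unique orthogonal $O_t$ with $W(t)=O_tW(0)$ and $C(t)=O_tC(0)O_t^\top$. Eq. (1) commutes with orthogonal maps, so $O_{t+s}=O_tO_s$ and $O_t=e^{t\Omega}$. If $\Omega=0$, then $C=VV^\top$ and $V$ has rank $M$. This proves (a).

**Spectrum.** Suppose $V=w_1$. On a limit solution, the eigenvalues $s_m$ of $C$ are constant. They are simple because the $C^kw_1$ span $\mathbb R^M$. Let $\xi_m$ be the coordinates of $w_1$ in the rotating eigenbasis, which are also constant. First-order perturbation of eigenvalues and eigenvectors gives

$$\dot s_m=\beta(\xi_m^2-s_m),\qquad \dot\xi_m=\xi_m\Big(a_1-s_m+\beta\sum_{k\ne m}\frac{\xi_k^2}{s_m-s_k}\Big).$$

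Hence $\xi_m^2=s_m>0$, and

$$a_1-(M-1)\beta-s_m+\beta s_m\sum_{k\ne m}\frac1{s_m-s_k}=0 .$$

Let $p(x)=\prod_m(x-2s_m/\beta)$. The last equation says that $xp''+(\gamma+1-x)p'+Mp$ vanishes at the $M$ zeros of $p$. This polynomial has degree less than $M$, so it vanishes identically. That is Laguerre's equation, which proves (b). ∎

### A.5 Proof of Theorem 3

**Part (a).** Let $A\phi=a_2\phi$ with $\phi\neq0$, so that $\sum_v\pi_v\phi(v)=0$. Perturb a collapsed trajectory by $\delta z_v=\phi(v)\xi$. This does not change $C$ to first order, so $\xi$ obeys a closed linear equation.

Write $z=nu$ with $\|u\|=1$. At a state with $\hat C=uu^\top$, differentiating (4) gives

$$\delta h_v=\phi(v)\,\frac{a_2-\rho}{n^2(1+\varepsilon)^\alpha}\,(I-uu^\top)\xi . \tag{15}$$

Without lag, every collapsed state is an equilibrium with $\hat C=uu^\top$. So $\xi\perp u$ grows exponentially under either loss. At a trapping state, all these linearized solutions would be bounded.

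**Part (c).** Along a collapsed IsoLoss trajectory, let $q=\|(I-uu^\top)Pu\|$. From (4),

$$n\dot n=\frac{q^2}{\|Pu\|^3},\qquad\|\dot u\|\le \frac{cq}{n^2},\qquad\dot{\hat C}=\beta\frac{n^2}{\operatorname{tr}C}(uu^\top-\hat C).$$

So $n$ is nondecreasing and $\operatorname{tr}C\le\max\{\operatorname{tr}C(0),n^2\}$. In particular, $\beta n^2/\operatorname{tr}C\ge c_0>0$.

Put $e=1-u^\top\hat Cu$. Since $0\preceq\hat C\preceq I$, we have $\|(I-\hat C)u\|^2\le e$. The map $s\mapsto(s+\varepsilon)^\alpha$ is Lipschitz on $[0,1]$, so $q\le c\sqrt e$. Using $\dot u\perp u$,

$$\dot e\le-c_0e+cq\sqrt e/n^2\le(-c_0+c/n^2)\,e .$$

If $n\to\infty$, then $e$ and $q^2$ decay exponentially, which makes $n$ bounded. So $n$ has a finite limit $n_\infty$, and $\int q^2<\infty$. The first inequality then gives $\dot e\le-c_0e/2+cq^2$, so $e\to0$. Hence $\|\hat C-uu^\top\|^2\le2e\to0$.

By (15) and continuity, the trace of the linear system for $\xi$ converges to

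$$\frac{(M-1)(a_2-\rho)}{n_\infty^2(1+\varepsilon)^\alpha}>0 .$$

By Liouville's formula its fundamental matrix grows exponentially. So the initial state is not trapping.

**Part (b).** We treat every collapsed state for which $z,Cz,\dots,C^{M-1}z$ are independent, which is almost every one. The constants below are uniform over $\beta\le1$ and over a small neighborhood of this state.

Since $z_v^\top Ph_v=0$, the norms $n_v=\|z_v\|$ are conserved. Let $\Delta=\max_{v,v'}|n_v-n_{v'}|$. The dynamics are

$$\dot u_v=\mu_vP(Au)_v-\lambda_vP^2u_v,\qquad\mu_v=\frac1{n_v^2\|Pu_v\|},\qquad\lambda_v=\frac{(Pu_v)^\top(Au)_v}{n_v^2\|Pu_v\|^3},$$

$$\dot{\hat C}=\beta\sum_v\frac{\pi_vn_v^2}{\operatorname{tr}C}\,(u_vu_v^\top-\hat C).$$

The trace of $C$ stays between its initial value and $\sum_v\pi_vn_v^2$. Let $\mu,\lambda,u$ be the $\pi$-means of $\mu_v,\lambda_v,u_v$, and let $\omega=\max_v(|\mu_v-\mu|+|\lambda_v-\lambda|)$.

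*Krylov coordinates.* Set

$$K=(u,\hat Cu,\dots,\hat C^{M-1}u),\qquad u_v=K(e_1+\chi_v),$$

so that $\sum_v\pi_v\chi_v=0$. Then $\hat CK=K\mathcal C$, where $\mathcal C$ is the companion matrix of the characteristic polynomial of $\hat C$. Also $PK=KF$ with $F=(\mathcal C+\varepsilon I)^\alpha$. The matrices $\mathcal C$ and $F$ range over compact sets, however ill-conditioned $K$ becomes.

We work on the maximal interval where $K$ is invertible and $\|\chi\|<\bar\chi$, with $\bar\chi\le1$ chosen below. Averaging the equation for $u_v$ gives $\dot u=(\mu P-\lambda P^2)u+K\xi$ with $\|\xi\|\le c\omega$. Moreover, $(\frac d{dt}\hat C^k)u$ is a combination of $\hat C^ku$ and the vectors $\hat C^pu_v=K\mathcal C^p(e_1+\chi_v)$, with coefficients $O(\beta)$. Therefore

$$\dot K=K(\mu F-\lambda F^2+E),\qquad\|E\|\le c(\beta+\omega),\qquad Ee_1=\xi .$$

In particular, $K$ cannot become singular in finite time. Differentiating $e_1+\chi_v=K^{-1}u_v$, the terms in $\lambda F^2$ cancel and

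$$\dot\chi_v=-\mu F\,((I-A)\chi)_v+O(\omega+\beta\|\chi\|). \tag{16}$$

*The error $\omega$.* Fix a view $o$ and let $q=\|(I-u_ou_o^\top)Pu_o\|$. Consider the functions $1/\|Px\|$ and $(Px)^\top y/\|Px\|^3$ of unit vectors $x,y$. At $x=y=u_o$, their gradients are bounded combinations of $Pu_o$ and $P^2u_o$. The tangential parts of these vectors have norm at most $cq$. Since $\|u_v-u_o\|\le c\|\chi\|$, Taylor's formula on the sphere gives

$$\omega\le c\,(\Delta+q\|\chi\|+\|\chi\|^2). \tag{17}$$

*The size of $q$.* Write $\langle k\rangle=u_o^\top P^ku_o$. Then

$$\frac d{dt}\langle1\rangle=-\frac{2(\langle1\rangle\langle3\rangle-\langle2\rangle^2)}{n_o^2\|Pu_o\|^3}+O(\bar\chi+\beta).$$

In an eigenbasis of $P$ with eigenvalues $p_m$,

$$\langle1\rangle\langle3\rangle-\langle2\rangle^2=\tfrac12\sum_{m,k}u_{o,m}^2u_{o,k}^2\,p_mp_k(p_m-p_k)^2\ge\varepsilon^{2\alpha}q^2 .$$

Since $\langle1\rangle$ is bounded,

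$$\int_s^tq^2\le c\,\big(1+(\bar\chi+\beta)(t-s)\big). \tag{18}$$

*Contraction.* The spectrum of $F$ lies in $[\varepsilon^\alpha,(1+\varepsilon)^\alpha]$. So $F^\top H+HF=I$ has a positive definite solution $H$ that depends smoothly on $\mathcal C$. By compactness, $H^{\pm1}$ are bounded and $\|\dot H\|\le c\beta$.

Let $\mathcal N^2=\sum_v\pi_v\chi_v^\top H\chi_v$. Expand $\chi$ in the nonconstant eigenfunctions of $A$. The main term of (16) then contributes at most $-\mu(1-a_2)\sum_v\pi_v\|\chi_v\|^2$ to $\frac d{dt}\mathcal N^2$. By (17), and Young's inequality for the term in $q$, there is $c_1>0$ with

$$\dot{\mathcal N}\le\big(-2c_1+c\,(q^2+\bar\chi+\beta)\big)\mathcal N+c\Delta .$$

For $\bar\chi$ and $\beta$ small enough, (18) and Grönwall's inequality give

$$\mathcal N(t)\le c\,\big(e^{-c_1t}\mathcal N(0)+\Delta\big).$$

Near the given state, $\mathcal N(0)+\Delta\le c\,\sigma(0)$. So for small $\sigma(0)$, the norm $\|\chi\|$ never reaches $\bar\chi$, and the estimate holds for all $t$. Finally, $\sigma(t)\le c(\mathcal N(t)+\Delta)$. This proves trapping, and exponential decay when $\Delta=0$. ∎

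### A.6 Proof of Proposition 1

**Convergence.** Put $D=W-Y$, $G=YY^\top$ and $S=DY^\top+YD^\top$. Define $\Sigma\succeq0$ by $\dot\Sigma=\beta(DD^\top-\Sigma)$ and $\Sigma(0)=0$, and let $H=C-G-\Sigma$. Then

$$\dot G=\nu S,\qquad\dot H=(\beta-\nu)S-\beta H,\qquad\dot D=YA-C(Y+D)-\nu D .$$

Consider

$$\Psi=\frac{\|D\|^2}2+\frac{\|G\|^2-2\operatorname{tr}(YAY^\top)}{4\nu}+\frac{\|H\|^2}{4(\beta-\nu)}+\frac{\|\Sigma\|^2+2\operatorname{tr}(\Sigma(G+H))}{4\beta}.$$

This function is coercive on $\{\Sigma\succeq0\}$, because $\operatorname{tr}(\Sigma G)\ge0$ and $1/(\beta-\nu)>1/\beta$. On differentiating, the terms containing $A$ or $S$ cancel, leaving

$$\dot\Psi=-\nu\|D\|^2-\tfrac12\operatorname{tr}(D^\top CD)-\tfrac12\operatorname{tr}(\Sigma G)-\tfrac12\|\Sigma+H\|^2-\frac{\nu\|H\|^2}{2(\beta-\nu)}\le0 .$$

By LaSalle's principle, the trajectory approaches the set where $Y=W$, $C=WW^\top$ and $WA=CW$. There, each nonzero $w_j$ is an eigenvector of $C$ with eigenvalue $a_j$. So these columns are orthogonal and $\|w_j\|^2=a_j$. The equilibria thus form finitely many orbits of the orthogonal group, and the trajectory converges to one of them.

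**Other orbits attract a null set.** Suppose the nonzero columns are not $1,\dots,M$. Then some $w_i$ vanishes and has $a_i>s:=\lambda_{\min}(C)$. Perturb column $i$ of $W$ and $Y$ along a corresponding eigenvector of $C$. This gives the invariant block $\begin{pmatrix}-s&a_i\\ \nu&-\nu\end{pmatrix}$ of the linearization. Its determinant is negative, so it has a positive eigenvalue.

The linearizations along the orbit are orthogonally conjugate. They therefore split uniformly into a nonzero unstable subspace and a center-stable subspace, which contains the tangent space of the orbit. By the standard cone estimate [18], two close trajectories near the orbit whose difference lies in a narrow unstable cone keep this property and separate exponentially. As the cone is transverse to the orbit, they cannot both remain in a sufficiently thin neighborhood of it. So the states that remain in this neighborhood meet each short segment in an unstable direction at most once. They form a null set by Fubini's theorem, and so do their preimages under the flow at integer times.

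**Instability.** Let $M=N=2$ and first take $a_2=0$. At $W=Y=\operatorname{diag}(\sqrt{a_1},0)$ and $C=WW^\top$, the $(2,1)$ entries satisfy the closed linearized system

$$\dot W_{21}=a_1Y_{21}-\sqrt{a_1}\,C_{21},\quad\dot Y_{21}=\nu(W_{21}-Y_{21}),\quad\dot C_{21}=\beta(\sqrt{a_1}\,W_{21}-C_{21}).$$

Its characteristic polynomial is $x\,[(x+\nu)(x+\beta)-a_1(\nu-\beta)]$. This has a positive root when $1/\beta>1/\nu+1/a_1$. By continuity of eigenvalues, the equilibrium with $W=Y=\operatorname{diag}(\sqrt{a_1},\sqrt{a_2})$ is linearly unstable for small $a_2>0$, and so is its whole orbit. ∎
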